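# Instance-Wise Bounds for Density-Based Clustering Using Data-Independent Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Locality-sensitive hashing (LSH) makes approximate DBSCAN feasible in high dimensions. For $n$ points in Euclidean space, $minPts=m$ and approximation factor $c$, the SRRDBSCAN algorithm of Okkels, Aumüller, Thomsen, and Zimek uses about $(n/m)^{1/c^2}$ hash tables, and a multi-level index adapts it to easier inputs. We ask how far such adaptation can go. To each point $q$ of each dataset we assign a number $H=e^{w^2/2}$, where $w$ is a Gaussian width of the data after inversion in the $\varepsilon$-sphere around $q$. On a random, slightly perturbed copy of the dataset, every data-independent hash family needs about $H^{c^2/(c^2+1)}$ tables before a planted neighbor of $q$ shares a bucket of size $O(m)$ with it. Conversely, a multi-level index that ignores $O(\log n)$ overfull buckets per level classifies $q$ using about $H^{c^2/(c-1)^2}$ tables, without knowing $H$. For fixed $c>1$ the two exponents differ by a constant factor, which tends to 1 as $c$ grows.

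## 1 INTRODUCTION

DBSCAN [12] forms clusters from *core points*, which have at least $m=minPts$ data points within distance $\varepsilon$. In high dimensions, the expensive step is finding these neighbors.

Okkels et al. [18] use LSH for this step. They allow points up to distance $c\varepsilon$ to count as neighbors. Their analysis makes the hash function so selective that a bucket contains at most $m$ farther points in expectation, which requires about $(n/m)^{1/c^2}$ tables. Since real data is often easier, they build several levels of selectivity [1] and pick one by looking at bucket sizes. The benchmark for this choice is the expected work on the best level of the given hash family [18, Lemma 4.5].

That benchmark leaves open what is possible on a given dataset. Another hash family might suit the data better. An algorithm might also skip expensive buckets, in which case expected bucket sizes no longer determine its cost. The purpose of this paper is to bound the gain from both changes together, for each dataset separately.

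Scale so that $\varepsilon=1$ and fix a point $q$. Map every data point $x$ at distance more than $c$ from $q$ to $x^*=(x-q)/\|x-q\|^2$. For a standard Gaussian vector $g$, let $w_m(q)$ be the expected $m$-th largest of the values $\max(0,\langle g,x^*\rangle)$. Put $H_m(q)=\exp(w_m(q)^2/2)$.

**Theorem 1.1 (Informal version of Corollary 4.2 and Theorem 5.1).** *Fix $c>1$ and a small $\eta>0$. Let $S$ be any set of $n$ points in Euclidean space, and let $q\in S$.*

*(i) Take a random copy of $S$ with noise level $\eta$, and plant a neighbor of $q$ in a random direction. Suppose an algorithm chooses its hash functions without seeing the copy and reads $O(m)$ entries of each bucket of $q$, in random order. To find the neighbor with constant probability, it needs at least*
$$H_m(q)^{c^2/(c^2+1)}\,n^{-O(\eta)}$$
*tables.*

*(ii) One algorithm of this kind finds, with high probability, either all $\varepsilon$-neighbors of $q$ in $S$ or $m$ points within distance $c\varepsilon$. The number of tables it uses for $q$ is at most*
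$$H_m(q)^{c^2/(c-1)^2}\,n^{o(1)}.$$

For example, the exponents are $0.8$ and $4$ for $c=2$, and about $0.99$ and $1.23$ for $c=10$. We always have $H_m(q)\le(2n/m)^{1/c^2}$, so the table count of [18] is essentially the largest value that $H_m(q)$ can take.

**Contributions.** The main contribution is the lower bound of Section 4. It assumes nothing about the geometry of $S$, and it allows hash families designed for $S$, fixed multi-probe sequences, and any rule for selecting buckets. Section 5 gives the algorithm. Section 6 shows that the cost of $q$ is determined neither by its distances to the other points nor by the hardest equidistant subset of the data. The lower bound concerns algorithms that find neighbors by reading buckets. It does not cover data-dependent hashing or other ways of inferring that two points are close.

## 2 RELATED WORK

**Lower bounds for hashing.** O'Donnell, Wu, and Zhou [17], improving on Motwani, Naor, and Panigrahy [15], showed that the LSH exponent $1/c^2$ of Andoni and Indyk [3] is optimal. Their result compares collision probabilities at two distances, so it controls expected bucket sizes. Data-dependent hashing achieves the exponent $1/(2c^2-1)$ [5]. Lower bounds in list-of-points and cell-probe models [4, 20] cover algorithms that ours does not, but they are proved for datasets of independent random points. We know of no earlier lower bound over all data-independent families that applies to an arbitrary configuration and nearly matches an algorithm on it.

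**Adapting to the data.** LSH Forest [8] chooses the depth of each table from bucket sizes, and Andoni et al. [6] improve its worst case by storing pivots. Ahle et al. [1] and Christiani et al. [10] compete with the best parameters for a given family. Andoni and Beaglehole [2] optimize hash trees for a dataset and name instance optimality as a goal. Indyk and Naor [14] use a related Gaussian width to bound the dimension of embeddings that preserve nearest neighbors. Abandoning a search that meets too many points goes back to Indyk and Motwani [13].

**Techniques.** We compare distances as in [17], but use an inequality of Sağlam [21] that permits restricting to a subset of query positions. We also need to know that a Gaussian image of the data is unlikely to miss a bucket. Neeman [16] proved that half-spaces are extremal for such questions when all correlations are nonnegative. We derive the approximate form we need for arbitrary correlations from the stochastic approach of Eldan [11] and Talagrand's positivity principle [19, 22], which removes a similar sign condition for spin glasses.

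## 3 PRELIMINARIES

### 3.1 Definitions

Let $S\subseteq\mathbb R^D$ contain $n$ points, let $\varepsilon=1$ and $1\le m\le n$, and let $c>1$ be a constant. Write $\ell=\ln n$, $a_+=\max(a,0)$ and $N_r(q)=\{x\in S:\|x-q\|\le r\}$. Following [18], a *$c$-approximate core point set* contains every $q$ with $|N_1(q)|\ge m$ and no $q$ with $|N_c(q)|<m$. The points of $F(q)=S\setminus N_c(q)$ are *far* from $q$.

*Definition 3.1 (Inverted width).* For $I\subseteq F(q)$, let $T_m(g;I)$ be the $m$-th largest of the numbers $\langle g,x^*\rangle_+$ with $x\in I$, or $0$ if $|I|<m$. For a standard Gaussian $g\in\mathbb R^D$, set
$$w_m(I)=\mathbb E\,T_m(g;I),\qquad w_m(q)=w_m(F(q)),\qquad H_m(q)=e^{w_m(q)^2/2}.$$

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and we use three standard facts:

- A 1-Lipschitz function $f$ of $g$ has variance at most 1, and $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/2}$.
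- The maximum of $n$ centered Gaussians of variance at most $\sigma^2$ has mean at most $\sigma\sqrt{2\ell}$.
- For $a,r\ge0$ we have $\Phi(-a-r)\le e^{-r^2/2}\Phi(-a)$.

The function $T_m$ is $(1/c)$-Lipschitz, and $w_m(q)\le\sqrt{2\ell}/c$. Applying Jensen's inequality to $e^{\lambda T_m}\le1+\frac1m\sum_xe^{\lambda\langle g,x^*\rangle}$ and optimizing $\lambda>0$ gives $H_m(q)\le(2n/m)^{1/c^2}$.

### 3.2 Data-independent hashing

A hash function that knows the coordinates of $q$ can simply cut out the unit ball around it. We therefore let the hash family know the shape of the dataset, but not its position.

*Definition 3.2 (Random copy).* Let $0<\eta<1/4$ and $d\ge1$. Let $G\in\mathbb R^{d\times D}$ and $\zeta,\zeta_x\in\mathbb R^d$, for $x\in S$, have independent standard normal entries. Let $b$ be an independent uniform point of $[0,R)^d$, where $R$ is sufficiently large in terms of $S$ and $d$. The *random copy* of $S$ and the *planted neighbor* of $q$ are
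$$\tilde x=b+(Gx+\eta\zeta_x)/\sqrt d\quad(x\in S),\qquad y=\tilde q+\zeta/\sqrt d.$$

If $d\ge C_0\eta^{-2}\ell$ for a suitable constant $C_0$, then chi-square tail bounds show that with probability at least $1-1/n$,
$$\|\tilde x-\tilde x'\|=(1\pm\eta)\sqrt{\|x-x'\|^2+2\eta^2}\ \text{ for all }x\ne x',\qquad\|y-\tilde q\|\le1+\eta.\tag{3.1}$$

*Definition 3.3 (Probe).* A *probe* is a pair of measurable maps $h,h':\mathbb R^d\to\mathbb N$. Its *bucket* consists of the input points $p$ with $h(p)=h'(\tilde q)$.

An ordinary hash table is a probe with $h'=h$. A multi-probe scheme uses several maps $h'$ with the same $h$, and each counts as one probe.

*Definition 3.4 (Bucket search).* For $K\ge1$, an *$(L,K)$-search* draws $L$ probes from any joint distribution. The distribution may depend on $S$, $q$ and $m$, but the probes are independent of the copy and of $y$. Each bucket is stored in uniformly random order. The search reads a prefix of length at most $Km$ from each bucket, with the lengths chosen in any way.

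### 3.3 Two known inequalities

**Theorem 3.5 (Sağlam [21, Theorem 1.3]).** *Let $A$ be a symmetric matrix with nonnegative entries, and let $u,v$ be nonnegative unit vectors. For positive integers $k\ge l$ of equal parity, $\langle v,A^ku\rangle^l\ge\langle v,A^lu\rangle^k$.*

Since $k\ge l$, this remains true for nonnegative vectors of norm at most 1.

**Theorem 3.6 (Positivity principle [19, Theorem 1]).** *For every $\delta>0$ there is a number $V$ with the following property. For every Gram matrix $M$ of finitely many unit vectors there is a random vector $\omega$, distributed as a mixture of centered Gaussian vectors with coordinate variances at most $V$, such that for every probability vector $\nu$ the normalized weights $\pi_i\propto\nu_ie^{\omega_i}$ satisfy*
$$\mathbb E\sum_{i,j}\pi_i\pi_j\mathbf 1[M_{ij}\le-\delta]\le\delta.$$

## 4 LOWER BOUND

We first state the bound for one probe and derive its consequence for core point identification. Sections 4.1 and 4.2 provide two lemmas, and Section 4.3 combines them. Throughout, $n$ is sufficiently large in terms of $c$ and $\eta$.

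**Theorem 4.1 (Single probe).** *For every $S$, $q$, $m$, $d$ and $K\ge1$, and for every probe,*
$$\Pr\big(\text{the bucket contains $y$ and at most $Km$ images of far points}\big)\le n^{O(\eta)}K^{1/c^2}H_m(q)^{-c^2/(c^2+1)}.$$
*The constant in $O(\eta)$ is absolute.*

**Corollary 4.2 (Number of tables).** *An $(L,K)$-search that reads $y$ with probability $\Omega(1)$ satisfies*
$$L\,K^{1/c^2}\ge H_m(q)^{c^2/(c^2+1)}\,n^{-O(\eta)}.\tag{4.1}$$
*Suppose further that $|N_c(q)|\le m/2$, that $d\ge C_0\eta^{-2}\ell$, and that $y$ is inserted with multiplicity $m$. Then with high probability $\tilde q$ is a core point for radius $1+\eta$. Every search that, with probability $\Omega(1)$, reads $m$ points within distance $(1-\eta)c$ of $\tilde q$ satisfies (4.1).*

Reading $m$ close points is how [18, Algorithm 3] recognizes a core point. The case $K=O(1)$ gives Theorem 1.1(i). A search that may distribute a total of $mL$ reads freely is covered by $K=L$, and it needs $L\ge H_m(q)^{c^4/(c^2+1)^2}n^{-O(\eta)}$.

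*Proof.* If a bucket contains $y$ and more than $2^{j-1}Km$ far points, then $y$ is among its first $Km$ entries with probability at most $2^{1-j}$. Apply Theorem 4.1 with $2^jK$ for each $j\ge0$. The series $\sum_j2^{1-j+j/c^2}$ converges, so a union bound over the probes shows that $y$ is read with probability at most $n^{O(\eta)}LK^{1/c^2}H_m(q)^{-c^2/(c^2+1)}$.

In the second statement, this bound holds for each copy of $y$. Under (3.1), the point $\tilde q$ is core and no far point is within $(1-\eta)c$ of it. The search must therefore read at least $m/2$ copies of $y$, and Markov's inequality completes the proof. □

### 4.1 Comparing distances

Rescale space by $\sqrt d$, so that the factors $1/\sqrt d$ disappear. Replace $h$ and $h'$ by the periodic extensions of their restrictions to the cube from which $b$ is drawn. This matters only if some point leaves the cube, which has probability at most $n^{-2}$ for large $R$.

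The position $z$ of $\tilde q$ on the resulting torus $\mathbb T$ is uniform and independent of $G$ and of all noise vectors. Define
$$\gamma_t(z)=\Pr_\zeta\big(h(z+\sqrt t\,\zeta)=h'(z)\big).$$
The first lemma says that positions where far points rarely collide contribute little to finding $y$. We write $P_s$ for convolution with $N(0,sI_d)$.

**Lemma 4.3.** *For $t\ge1$ and $0<\theta\le1$, we have $\mathbb E_z\big[\gamma_1(z)\,\mathbf 1[\gamma_t(z)\le\theta^t]\big]\le\theta$.*

*Proof.* Give $\mathbb T\times\mathbb N$ the product of the uniform probability measure and counting measure, and let $P_s$ act on the first coordinate. Put
$$u(z,i)=\mathbf 1[h(z)=i],\qquad v(z,i)=\mathbf 1[h'(z)=i,\ \gamma_t(z)\le\theta^t].$$
Both functions have $L^2$-norm at most 1. The quantity to be bounded is $\langle v,P_1u\rangle$, and $\langle v,P_tu\rangle\le\theta^t$. It thus suffices to prove $\langle v,P_su\rangle\ge\langle v,P_1u\rangle^s$ for all $s\ge1$. By continuity we may assume $s=k/l$ with $k$ and $l$ even.

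Let $\Pi_j$ be the orthogonal projection onto functions that vanish for $i>j$ and, for each $i$, are constant on the cells of the $j$-th dyadic grid. In the basis of normalized cell indicators, $A_j=\Pi_jP_{1/l}\Pi_j$ is a finite symmetric matrix with nonnegative entries. Apply Theorem 3.5 to $A_j$, $\Pi_ju$ and $\Pi_jv$. As $j\to\infty$, the projections converge strongly to the identity, so $A_j^k\to P_s$ and $A_j^l\to P_1$ strongly. This gives the claim. □

### 4.2 Missing a bucket

Lemma 4.3 concerns one far point at a time. Their collisions can be strongly correlated, so a bucket of large expected size may usually be empty. The next lemma accounts for the correlations.

**Lemma 4.4.** *Let $\kappa,\eta\in(0,1)$ and $n\ge n_0(\kappa,\eta)$. Let $\Gamma$ be a centered Gaussian vector with at most $n$ coordinates, unit variances and covariance $\Sigma\succeq\kappa I$. Let $Z_i\in\mathbb R^d$ collect the $i$-th coordinates of $d$ independent copies of $\Gamma$. For measurable $f_i:\mathbb R^d\to[0,1]$ with $0<\mathbb Ef_i(Z_i)<1$, put*
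$$U=\mathbb E\max_i\big(\Gamma_i+\Phi^{-1}(\mathbb Ef_i(Z_i))\big).$$
*Then*
$$\mathbb E\prod_i(1-f_i(Z_i))\le\exp\big(-\tfrac12(U-\eta\sqrt\ell)_+^2\big)+n^{-2}.$$

*Proof.* We reveal the $Z_i$ gradually and follow a smoothed version of $U$. Choose $0<\delta\le\kappa$ with $(7+6\ln(1/\delta))\sqrt\delta\le\eta$. Put $\Delta=\sqrt{\delta\ell}$ and $\beta=\sqrt{\ell/\delta}$, so that $\ell/\beta=\delta\beta=\Delta$.

*The process.* Write $\Sigma=(1-\delta)M+\delta I$, where $M$ is a Gram matrix of unit vectors. Let $W_i$ be standard Brownian motions in $\mathbb R^d$ with cross-covariances $M_{ij}sI_d$ at time $s$. We may take $Z_i=W_i(1-\delta)+\sqrt\delta\,\zeta_i$ with independent standard Gaussians $\zeta_i$. For $0\le s\le1-\delta$ set
$$v_i(s)=\Phi^{-1}\big(P_{1-s}f_i(W_i(s))\big).$$

The function $\Phi^{-1}(P_rf_i)$ is $r^{-1/2}$-Lipschitz [7]. Indeed, $\nabla P_rf_i(x)=r^{-1/2}\mathbb E[\zeta f_i(x+\sqrt r\zeta)]$, and among $[0,1]$-valued functions of a given mean, the indicator of a half-space maximizes the norm of this expectation. Since $\Phi(v_i(s))$ is a martingale, Itô's formula gives
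$$dv_i=\langle\xi_i,dW_i\rangle+\tfrac12v_i\|\xi_i\|^2ds,\qquad\|\xi_i\|^2\le\frac1{1-s}.$$

*The potential.* Take $g\sim N(0,M)$ and $\omega$ from Theorem 3.6, independent of each other and of the process. Let $\mathbb E'$ average over $g$ and $\omega$ only. Define
$$X=\frac1\beta\ln\sum_ie^{\beta(v_i+g_i)+\omega_i},\qquad\pi_i=e^{\beta(v_i+g_i-X)+\omega_i},\qquad\Psi(v)=\mathbb E'X.$$
For large $n$ we have $\Delta\ge1$ and $\mathbb E'\max_i|\omega_i|/\beta\le\sqrt{2V\ln(2n)}/\beta\le\Delta$. Hence
$$\mathbb E'\big|X-\max_i(v_i+g_i)\big|\le2\Delta.\tag{4.2}$$
The maximum has variance at most 1, so $\mathbb E'|X-\Psi|\le5\Delta$. Also $v_i+g_i=X+(\ln\pi_i-\omega_i)/\beta$, and $\pi$ has entropy at most $\ell$. Therefore
$$\mathbb E'\sum_i\pi_i\,|v_i+g_i-\Psi|\le7\Delta.\tag{4.3}$$

*The drift.* We have $\partial_i\Psi=\mathbb E'\pi_i$ and $\partial_{ij}\Psi=\beta\,\mathbb E'[\pi_i\mathbf 1[i=j]-\pi_i\pi_j]$. By Itô's formula, the drift of $\Psi(v(s))$ is
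$$\frac12\sum_iv_i\|\xi_i\|^2\,\partial_i\Psi+\frac12\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle\,\partial_{ij}\Psi.$$
Gaussian integration by parts gives $\sum_jM_{ij}\partial_{ij}\Psi=\mathbb E'[g_i\pi_i]$. Substituting $2\langle\xi_i,\xi_j\rangle=\|\xi_i\|^2+\|\xi_j\|^2-\|\xi_i-\xi_j\|^2$ turns the drift into
$$\frac12\sum_i\|\xi_i\|^2\,\mathbb E'[\pi_i(v_i+g_i)]+\frac\beta4\sum_{i,j}M_{ij}\|\xi_i-\xi_j\|^2\,\mathbb E'[\pi_i\pi_j].$$

Let $Q=\sum_i\|\xi_i\|^2\mathbb E'\pi_i$. By (4.3), the first term is at least $\frac12\Psi Q-\frac{7\Delta}{2(1-s)}$. For the second term, use $\|\xi_i-\xi_j\|^2\le4/(1-s)$ and $M_{ij}\ge-\delta-\mathbf 1[M_{ij}\le-\delta]$, and apply Theorem 3.6 for each fixed $g$. This bounds it from below by $-2\Delta/(1-s)$. The quadratic variation of $\Psi(v(s))$ grows at rate at most $(\sum_i\|\xi_i\|\,\mathbb E'\pi_i)^2\le Q$.

Consequently, the process
$$Y(s)=\Psi(v(s))-6\Delta\ln\frac{1-s}{\delta}-3\Delta$$
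has drift at least $\frac12\Psi Q\ge\frac12YQ$. While $Y\ge0$, the drift of $\Phi(-Y)$ is at most $\varphi(Y)(-\frac12YQ+\frac12YQ)=0$.

Let $\tau$ be the first time at which $Y\le0$, or $1-\delta$ if there is none. Put $\chi(a)=\min(1,2\Phi(-a))$, so that $\chi(a)\le e^{-a_+^2/2}$. Optional stopping for the bounded process $\chi(Y)$ gives
$$\mathbb E\chi(Y(\tau))\le\chi(Y(0)).\tag{4.4}$$

*The end of the process.* Given the Brownian paths, the product in the lemma has expectation $B=\prod_i(1-\Phi(v_i))$, where $v=v(1-\delta)$. We claim that $B\le\chi(Y(\tau))+n^{-2}$.

This is clear if $Y(\tau)\le0$. Otherwise $\tau=1-\delta$, and $Y:=Y(\tau)=\Psi(v)-3\Delta$ is positive. If some $v_i\ge Y$, then $B\le\Phi(-Y)$ and the claim holds. In the remaining case, suppose that $B>n^{-2}$. Then $\sum_i\Phi(v_i)\le2\ell$, so for $r\ge0$,
$$\Pr_g\big(\max_i(v_i+g_i)>Y+r\big)\le\sum_i\Phi(v_i-Y-r)\le2\ell e^{-r^2/2}.$$
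With (4.2) this gives $\Psi(v)\le Y+O(\sqrt{\ln\ell})+2\Delta<Y+3\Delta$, a contradiction. This proves the claim.

*The start of the process.* Couple $\Gamma=\sqrt{1-\delta}\,g+\sqrt\delta\,g'$ with an independent standard Gaussian $g'$. Each $\Gamma_i-g_i$ has variance at most $2\delta$, so (4.2) gives $\Psi(v(0))\ge U-4\Delta$. Thus
$$Y(0)\ge U-(7+6\ln(1/\delta))\Delta\ge U-\eta\sqrt\ell.$$
The lemma follows from the claim and (4.4). □

### 4.3 Proof of Theorem 4.1

Write $w=w_m(q)\le\sqrt{2\ell}/c$. We may assume $K\le n$, since otherwise the claimed bound exceeds 1. The bound is always at least $n^{-1/2}$, so it absorbs additive errors $O(n^{-2})$.

*Step 1: Sampling.* Include each far point in a set $I$ independently with probability $\min(1,3\ell/m)$. For fixed $g$, the sample misses the $m$ points with largest $\langle g,x^*\rangle$ with probability at most $n^{-3}$. Hence $\mathbb E_I(w-w_1(I))_+\le n^{-3}w$, and $w_1(I)\ge w-1$ except with probability $n^{-2}$.

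Delete from $I$ the points at distance more than $1/\eta$ from $q$. This lowers $w_1(I)$ by at most $\eta\sqrt{2\ell}$.

Let $N_I$ be the number of points of $I$ whose images lie in the bucket, and put $K'=6\ell K$. If the bucket has at most $Km$ far points, then $N_I\le K'$ with probability at least $1/2$ over the sample. Up to a factor 2, it therefore suffices to bound
$$p_I=\Pr(y\text{ is in the bucket and }N_I\le K')$$
for a fixed set $I$ with $w_1(I)\ge w-O(\eta\sqrt\ell)$ and with all distances $r_x=\|x-q\|$ in $(c,1/\eta]$. If such a set is empty, then $w=O(\eta\sqrt\ell)$ and there is nothing to prove. Given $z$, the point $y$ is independent of the data, so
$$p_I=\mathbb E_z\big[\gamma_1(z)\Pr(N_I\le K'\mid z)\big].$$

*Step 2: Grouping the positions of $q$.* Given $z$, the image of $x$ lies in the bucket with probability $\gamma_{t_x}(z)$, where $t_x=r_x^2+2\eta^2$. Let $\mu$ be the distribution of the point of $I$ that maximizes $\langle g,x^*\rangle$, with ties broken in a fixed way. Define
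$$I_a(z)=\{x\in I:\gamma_{t_x}(z)>e^{-a^2t_x/2}\}.$$
Let $a(z)$ be the least integer $a\ge1$ with $\mu(I_a(z))\ge1/2$, or $\infty$ if there is none.

For every integer $a\ge0$ we have $\mathbf 1[a(z)>a]\le2\sum_x\mu(x)\mathbf 1[x\notin I_a(z)]$. Applying Lemma 4.3 to each $x$ gives
$$\mathbb E_z\big[\gamma_1(z)\,\mathbf 1[a(z)>a]\big]\le2e^{-a^2/2}.\tag{4.5}$$
In particular, positions with $a(z)>\lceil2\sqrt\ell\rceil$ contribute at most $2n^{-2}$.

*Step 3: One position.* Fix $z$ with $a(z)=a\le\lceil2\sqrt\ell\rceil$, and put
$$J=I_a(z),\qquad\alpha=\sqrt{a^2+2c^{-2}\ln K'}=O(\sqrt\ell).$$
For $x\in J$, apply Lemma 4.4 to
$$Z_x=\frac{\tilde x-\tilde q}{\sqrt{t_x}},\qquad f_x(u)=\frac1{K'}\mathbf 1\big[h(z+\sqrt{t_x}\,u)=h'(z)\big].$$
Here $\Gamma_x=(\langle g,x-q\rangle+\eta g'_x-\eta g'_q)/\sqrt{t_x}$, with independent standard normals $g'_x$ and $g'_q$. The terms $\eta g'_x$ ensure that $\Sigma\succeq(\eta^4/2)I$.

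Since $t_x\ge c^2$, we have $\mathbb Ef_x(Z_x)\ge e^{-\alpha^2t_x/2}\ge\Phi(-\alpha\sqrt{t_x})$. Moreover, $\Gamma_x-r_x\langle g,x^*\rangle$ has variance $O(\eta^2)$, and $\sqrt{t_x}-r_x\le\eta^2$. It follows that
$$U\ge\mathbb E\max_{x\in J}r_x\big(\langle g,x^*\rangle-\alpha\big)-O(\eta\sqrt\ell).\tag{4.6}$$

The maximizer over $I$ belongs to $J$ with probability at least $1/2$. By Chebyshev's inequality, $T_1(g;I)\ge w_1(I)-2$ with probability at least $3/4$. So if $w_1(I)-2>\alpha$, the maximum in (4.6) is at least $c(w_1(I)-2-\alpha)$ with probability at least $1/4$. That maximum is 1-Lipschitz in $g$, so its mean is at least $c(w_1(I)-2-\alpha)-2$.

Put $w'=(w-C\eta\sqrt\ell)_+$ for a large absolute constant $C$. We have shown that $(U-\eta\sqrt\ell)_+\ge c(w'-\alpha)_+$. If $N_I\le K'$, then $\prod_{x\in J}(1-f_x(Z_x))\ge(1-1/K')^{K'}\ge1/4$. Lemma 4.4 now yields
$$\Pr(N_I\le K'\mid z)\le4\exp\big(-\tfrac{c^2}2(w'-\alpha)_+^2\big)+4n^{-2}.\tag{4.7}$$

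*Step 4: Summation.* Combine (4.7) with (4.5) applied to $a-1$. Apart from a total error of $O(n^{-2})$, the positions with $a(z)=a$ contribute at most
$$8\exp\Big(-\frac{(a-1)^2+c^2(w'-\alpha)_+^2}2\Big)\le8e^aK'^{\,1/c^2}\exp\Big(-\frac{\alpha^2+c^2(w'-\alpha)_+^2}2\Big).$$
Minimizing over $\alpha$ gives
$$\alpha^2+c^2(w'-\alpha)_+^2\ge\frac{c^2}{c^2+1}w'^2\ge\frac{c^2}{c^2+1}w^2-O(\eta\ell).$$
There are $O(\sqrt\ell)$ values of $a$, and both $e^a$ and $K'/K$ are $n^{o(1)}$. Summing over $a$ proves the theorem. □

## 5 A NEARLY MATCHING ALGORITHM

The algorithm keeps the multi-level index of [1, 18] and uses the ball-carving family of [3]. Each point chooses its own level, and it accepts a level even if a few of its buckets are too large to read.

**Theorem 5.1 (Correctness and running time).** *Fix $c>1$ and put $L_q=H_m(q)^{c^2/(c-1)^2}$. With probability $1-O(1/n)$, the following holds for every $q\in S$: Algorithm 1 uses at most $L_qn^{o(1)}$ tables, and it returns a subset of $N_c(q)$ that has at least $m$ elements or contains $N_1(q)$. This yields a $c$-approximate core point set in time*
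$$Dn^{o(1)}\Big(n\max_qL_q+m\sum_qL_q\Big).$$
*If $|N_c(q)|<m'$ for all $q$ and a given $m'=O(m)$, the clusters can be found within the same bound.*

The last assumption corresponds to the density condition in [18, Theorem 1.1].

### 5.1 Index building

Let $t=\lceil\ell^{2/3}\rceil$ and $\varrho=t^{3/4}$. A base hash function consists of a standard Gaussian matrix $G\in\mathbb R^{t\times D}$ and independent uniform shifts $s_1,s_2,\ldots\in[0,4\varrho)^t$. It maps $x$ to the first index $j$ for which $s_j+4\varrho\mathbb Z^t$ has a point within distance $\varrho$ of $Gx$, together with that grid point. With high probability, each of polynomially many evaluations needs only $t^{O(t)}\ell=n^{o(1)}$ shifts.

Put $p=e^{-\sqrt t/8}/(9t)$ and $\lambda=40\ell$. Level $k$ has $\lceil\lambda p^{-k}\rceil$ independent tables, each concatenating $k$ base functions. A level is built when it is first needed.

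### 5.2 Core point identification

A point is marked as core if the following procedure returns at least $m$ points.

**Algorithm 1:** explore$(q,m)$

For $k=1,2,\ldots$:

1. Read the first $2m$ entries of the bucket of $q$ in each table of level $k$. A bucket with more entries *overflows*.
2. Let $A$ be the set of distinct points read that are within distance $c$ of $q$.
3. If $|A|\ge m$, or if at most $\lambda/2$ buckets overflow, return $A$.

### 5.3 Analysis of the algorithm

The analysis shows that, on a suitable level, a bucket with many far points is rarer than a collision with any given neighbor.

**Lemma 5.2.** *Two points at distance at most 1 collide under a base function with probability at least $p$.*

*Proof.* With probability at least $1/2$, their projections are within distance $\sqrt t$. Consider the first shift that covers either projection. One ball covers both with probability at least the relative volume of the cap $\{z_1\ge u\}$ of the unit ball, where $u=\sqrt t/(2\varrho)=t^{-1/4}/2$. This cap contains a cone of height $1-u$ and base radius $\sqrt{1-u^2}$, so its relative volume is at least
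$$\frac{1-u}{2t}(1-u^2)^{t/2}\ge\frac1{4t}e^{-\sqrt t/8-1/32}\ge2p.\qquad\square$$

**Lemma 5.3.** *For every $q$ there is a level $k(q)=O(\ell)$ with $p^{-k(q)}\le L_qn^{o(1)}$ on which a bucket of $q$ contains $m$ or more far points with probability at most $p^{k(q)}/16$.*

*Proof.* Put $\tau=t^{-1/8}$ and $w=w_m(q)$. For level $k$ put $a=\frac12\sqrt k\,t^{1/4}$, so that $p^k=e^{-a^2/2}(9t)^{-k}$. Let $k=k(q)$ be the first level with
$$a\ge\max\Big\{\frac w{1-1/c-2\tau},\ \tau\sqrt{2\ell}\Big\}.$$
Then $k=O(\ell/\sqrt t)$ and $p^{-k}\le L_qn^{o(1)}$.

Stack the $k$ matrices of one table into $\mathbf G\in\mathbb R^{kt\times D}$. For the $j$-th base function, let $z_j$ be the grid point assigned to $q$ minus the projection of $q$. The $z_j$ are independent, uniform in the ball of radius $\varrho$, and independent of $\mathbf G$. With $z=(z_1,\ldots,z_k)$, the vector $g=\mathbf G^{\mathsf T}z/\|z\|$ is therefore standard Gaussian and independent of $z$.

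Write $\|z_j\|=\varrho e^{-X_j/t}$, where the $X_j$ are independent exponential variables of mean 1, and let $X=\sum_jX_j$. Then $k\varrho^2-\|z\|^2\le2\sqrt t\,X$ and $\|z\|\le2a\sqrt t$.

By the chi-square lower tail, all far points satisfy $\|\mathbf G(x-q)\|^2\ge(1-\tau)kt\|x-q\|^2$, except with probability
$$ne^{-\tau^2kt/4}=ne^{-a^2/\tau^2}\le e^{-a^2/(2\tau^2)}\le p^k/32.$$
Assume that they do. A far point in the bucket satisfies $\|z-\mathbf G(x-q)\|^2\le k\varrho^2$. Expanding the square and using $kt=4a^2\sqrt t$ gives
$$\langle g,x^*\rangle_+\ge(1-\tau)a-\frac X{2ac^2}.$$

If the bucket has $m$ far points, the same lower bound holds for $T_m=T_m(g;F(q))$. By the choice of $a$, this implies
$$ac\,(T_m-w)+\frac X{2c}\ge(1+\tau)a^2.$$
The two terms on the left are independent, with $\mathbb Ee^{ac(T_m-w)}\le e^{a^2/2}$ and $\mathbb Ee^{X/(2c)}\le2^k$. By Markov's inequality, the event has probability at most
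$$2^ke^{-a^2/2-\tau a^2}=p^k\big(18t\,e^{-t^{3/8}/4}\big)^k\le p^k/32.\qquad\square$$

*Proof of Theorem 5.1.* On level $k(q)$, the number of buckets of $q$ with $m$ or more far points is binomial with mean at most $\lambda/8$. It exceeds $\lambda/2$ with probability at most $(e/4)^{\lambda/2}\le n^{-5}$. If any other bucket overflows, its first $2m$ entries contain $m$ points of $N_c(q)$. So the procedure stops by level $k(q)$, having used $O(\lambda p^{-k(q)})$ tables.

By Lemma 5.2 and a Chernoff bound, a pair at distance at most 1 collides in more than $\lambda/2$ tables of a given level, except with probability $e^{-\lambda/8}=n^{-5}$. Take a union bound over all pairs and the $O(\ell)$ levels. Whenever at most $\lambda/2$ buckets overflow, every neighbor of $q$ lies in a bucket that was read completely. This proves correctness.

The two terms of the running time pay for building the tables and for reading them. For the last statement, assume $m'\ge m$ and run explore$(q,m')$. It must return all of $N_1(q)$, and $w_{m'}(q)\le w_m(q)$. A union-find structure then connects the marked points at distance at most 1. □

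The lower bound is stated for a random copy and the upper bound for $S$ itself. The following lemma shows that the upper bound carries over to the copy.

**Lemma 5.4.** *Suppose that (3.1) holds. Let $\tilde w$ denote the inverted width of the images of $F(q)$ around $\tilde q$, and let $\bar m=m\lceil\ell^2\rceil$. Then $\tilde w_{\bar m}\le w_m(q)+O(\sqrt{\eta\ell})$.*

*Proof.* Inversion satisfies $\|x^*-x'^*\|=\|x-x'\|/(\|x-q\|\,\|x'-q\|)$. So all squared distances among the inverted points and the origin change by $O(\eta)$. Chatterjee [9] showed that if the variances of all pairwise differences in two centered Gaussian $n$-vectors agree up to $\gamma$, then their expected maxima differ by at most $\sqrt{\gamma\ell}$. Thus $\tilde w_1(I)\le w_1(I)+O(\sqrt{\eta\ell})$ for every $I\subseteq F(q)$.

Sample $I$ at rate $1/(m\ell)$. It misses $\bar m$ given points with probability at most $1/n$, and it meets $m-1$ given points with probability at most $1/\ell$. Conditioning on the Gaussian vector gives $\tilde w_{\bar m}\le\mathbb E\tilde w_1(I)+o(1)$ and $\mathbb Ew_1(I)\le w_m(q)+o(1)$. □

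Run Algorithm 1 on the copy with threshold $\bar m$, radius $1+\eta$ and approximation factor $\sqrt{c^2+2\eta^2}$. Only images of $F(q)$ are then far from $\tilde q$, so for fixed $c$ it uses at most $L_qn^{O(\sqrt\eta)}$ tables.

## 6 EXAMPLES

Let $q=0$ and $c'=c+1/n$. All vectors $e_i$ below are orthonormal.

**Equal distances, different costs.** For $\sigma\in[0,1]$, let the other points be
$$x_i=c'\big(\sqrt{1-\sigma^2}\,e_0+\sigma e_i\big),\qquad1\le i<n.$$
They are all at distance $c'$ from $q$. If collision probabilities depend only on distance, the expected work for $q$ on each level is the same for every $\sigma$.

However, $\langle g,x_i^*\rangle=(\sqrt{1-\sigma^2}\,g_0+\sigma g_i)/c'$, so $H_m(q)=(n/m)^{\sigma^2/c^2}n^{\pm o(1)}$. Up to the error factors in Theorem 1.1, the necessary number of tables lies between
$$(n/m)^{\sigma^2/(c^2+1)}\quad\text{and}\quad(n/m)^{\sigma^2/(c-1)^2}.$$
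For $\sigma<1-1/c$, the upper exponent is smaller than the exponent $1/c^2$ of [18].

**Nested clusters.** Take a tree of constant depth $J$ in which each node at depth $j-1$ has $N^{4^j}$ children, with $N\to\infty$. To a leaf whose path from the root visits $u_1,\ldots,u_J$, assign the point $c'(\sigma_0e_0+\sum_j2^{-j}e_{u_j})$, where $\sigma_0$ makes the norm equal to $c'$. Always descending to the child with the largest Gaussian coordinate gives
$$w_1(q)\ge(1-o(1))\,J\sqrt{2\ln N}/c,\qquad\text{so}\qquad H_1(q)\ge N^{J^2/c^2-o(1)}.$$

An equidistant set of leaves lies below distinct children of a single node, say at depth $j-1$. It has at most $N^{4^j}$ points, which differ from a common vector by at most $c'2^{-j}\sqrt{4/3}$. Its value of $H_1$ is therefore at most $N^{4/(3c^2)+o(1)}$. Applying Theorem 4.1 only to the hardest equidistant subset would lose a factor $\Omega(J^2)$ in the exponent.

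**Low dimension.** Since $T_m\le\|g\|/c$, every point of a dataset in $\mathbb R^D$ has $H_m(q)\le e^{D/(2c^2)}$. For $D=o(\log n)$, Algorithm 1 thus finds a $c$-approximate core point set in time $mn^{1+o(1)}$, with no change to the index.

## 7 CONCLUSION

We bounded how much data-independent hashing can gain from the shape of a Euclidean dataset when it identifies core points by reading buckets. If the position of the data is hidden and a small perturbation is allowed, the inverted width determines the exponent of the number of tables up to a factor $(c^2+1)/(c-1)^2$.

This factor is large when $c$ is close to 1, and determining the exact exponent for a fixed $c$ remains open. It would also be interesting to extend the lower bound to indexes that keep or discard hash functions after seeing the buckets they produce.

## REFERENCES

[1] T. D. Ahle, M. Aumüller, R. Pagh. 2017. Parameter-free locality sensitive hashing for spherical range reporting. In *SODA*.

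[2] A. Andoni, D. Beaglehole. 2022. Learning to hash robustly, guaranteed. In *ICML*. arXiv:2108.05433.

[3] A. Andoni, P. Indyk. 2006. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*.

[4] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

[5] A. Andoni, I. Razenshteyn. 2015. Optimal data-dependent hashing for approximate near neighbors. In *STOC*.

[6] A. Andoni, I. Razenshteyn, N. Shekel Nosatzki. 2017. LSH Forest: Practical algorithms made theoretical. In *SODA*.

[7] D. Bakry, M. Ledoux. 1996. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.

[8] M. Bawa, T. Condie, P. Ganesan. 2005. LSH Forest: Self-tuning indexes for similarity search. In *WWW*.

[9] S. Chatterjee. 2005. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

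[10] T. Christiani, R. Pagh, M. Thorup. 2020. Confirmation sampling for exact nearest neighbor search. In *SISAP*.

[11] R. Eldan. 2015. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201.

[12] M. Ester, H.-P. Kriegel, J. Sander, X. Xu. 1996. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*.

[13] P. Indyk, R. Motwani. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In *STOC*.

[14] P. Indyk, A. Naor. 2007. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms* 3.

[15] R. Motwani, A. Naor, R. Panigrahy. 2007. Lower bounds on locality sensitive hashing. *SIAM J. Discrete Math.* 21.

[16] J. Neeman. 2014. A multidimensional version of noise stability. *Electron. Commun. Probab.* 19. arXiv:1307.8082.

[17] R. O'Donnell, Y. Wu, Y. Zhou. 2014. Optimal lower bounds for locality-sensitive hashing (except when q is tiny). *ACM Trans. Comput. Theory* 6.

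[18] C. B. Okkels, M. Aumüller, V. B. Thomsen, A. Zimek. 2025. High-dimensional density-based clustering using locality-sensitive hashing. In *EDBT*.

[19] D. Panchenko. 2007. A note on Talagrand's positivity principle. *Electron. Commun. Probab.* 12. arXiv:0708.2453.

[20] R. Panigrahy, K. Talwar, U. Wieder. 2010. Lower bounds on near neighbor search via metric expansion. In *FOCS*.

[21] M. Sağlam. 2018. Near log-convexity of measured heat in (discrete) time and consequences. In *FOCS*. arXiv:1808.06717.

[22] M. Talagrand. 2003. On Guerra's broken replica-symmetry bound. *C. R. Math. Acad. Sci. Paris* 337.
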